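# COMPOSITE REPRESENTATION AND SECOND-ORDER EPI-DIFFERENTIABILITY OF PIECEWISE SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous selections of finitely many smooth functions on an open subset of $\mathbb R^n$ are studied, with no assumption on how the pieces meet. When the pieces are $C^1$ or $C^{1,1}$, the selection is shown to be the composition of a piecewise linear function with a mapping of the same class. The outer function can be taken convex exactly when the selection is subdifferentially regular. The representation fails for $C^2$, even for a convex selection of quadratic forms on $\mathbb R^{15}$. Nevertheless every continuous selection of finitely many $C^2$ functions, restricted by constraints of the same kind that satisfy a local linear error bound, is twice epi-differentiable relative to each of its epi-gradients. The second epi-derivative is obtained by minimization from a piecewise linear parabolic derivative. In the unconstrained regular case it agrees, up to normalization, with the derivative of Chaney.

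## 1. Introduction

A nonsmooth objective function is commonly described in one of two ways. One may have a formula $f=g\circ F$, with $F$ smooth and $g$ of polyhedral type. Or one may know only that $f$ is continuous and agrees at each point with one of finitely many smooth functions.

Rockafellar [20] based second-order epi-differentiation on the first description, with $F$ of class $C^2$ and $g$ convex and piecewise linear-quadratic. He sought a central class of functions whose epi-derivatives always exist. Outside his class he left open how these derivatives relate to parabolic derivatives, and whether they agree with those of Chaney [6]. Here we compare the two descriptions and develop the second-order theory from the second one alone.

DEFINITION 1.1. Let $U\subset\mathbb R^n$ be open, and let $\mathcal C$ be one of the classes $C^1$, $C^{1,1}$ (locally Lipschitz gradient) or $C^2$. A function $f:U\to\mathbb R$ is *piecewise $\mathcal C$* if it is continuous and there are functions $f_1,\dots,f_m$ of class $\mathcal C$ on $U$, its *pieces*, with
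$$f(x)\in\{f_1(x),\dots,f_m(x)\}\quad\text{for all }x\in U.$$
A mapping is piecewise $\mathcal C$ if its components are. A *max function* of class $\mathcal C$ is the maximum of finitely many functions of class $\mathcal C$.

As in [20], $g$ is *piecewise linear-quadratic* if its domain is a finite union of convex polyhedra on each of which $g$ is quadratic or affine. It is *piecewise linear* if it is affine on each. Convexity is assumed only when stated.

EXAMPLE 1.2. Let $k$ be of class $C^2$, and let $\Omega$ be any union of components of $\{k>0\}$. The function equal to $k$ on $\Omega$ and to $0$ elsewhere is piecewise $C^2$. There may be uncountably many choices of $\Omega$, but there are only finitely many max-min combinations of $k$ and $0$. A formula for such a function must therefore involve more than its pieces.

EXAMPLE 1.3. The solution of a parametric nonlinear program is locally piecewise smooth under the Mangasarian-Fromovitz, constant rank and strong second-order conditions [18]. It is obtained as a selection, with no accompanying formula.

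EXAMPLE 1.4. Our model problem is
$$\text{minimize } f_0(x)\ \text{ subject to } G(x)\in D, \tag{P}$$
where $f_0$ and $G$ are piecewise $C^2$ and $D$ is a nonempty finite union of convex polyhedra. Complementarity and disjunctive constraints are allowed. The problem of [20] is the case $G=F$, $D=\operatorname{dom}g$, $f_0=g\circ\Pi_D\circ F$, where $\Pi_D$ is the projection onto $D$.

We prove three main results.

1. Every piecewise $C^1$ or $C^{1,1}$ function is a difference of two max functions of the same class, and so has the form $g\circ F$ (Theorem 3.3). It is a single max function exactly when it is subdifferentially regular (Theorem 3.4).
2. The class $C^{1,1}$ cannot be replaced by $C^2$, even if the function is convex, its pieces are quadratic forms, and an error $o(|x|^2)$ is allowed (Theorem 4.1, in dimension 15).
3. The essential objective of (P) is nevertheless twice epi-differentiable, relative to every epi-gradient, at each feasible point where a linear error bound holds (Theorem 5.3). Neither convexity nor regularity is needed.

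The third result gives second-order optimality conditions without a gap. It also answers Rockafellar's question about Chaney's derivative for finite, regular, piecewise $C^2$ functions (Theorem 5.5).

Max-min representations are classical for affine pieces [1, 17, 21]. For smooth pieces they are known locally under an independence condition on the active gradients [1]. Piecewise $C^{1,1}$ functions are known to be locally differences of convex functions [22], but that does not make the two terms max functions. Composite functions have thus been treated as special examples of piecewise smooth ones; see [11, 13].

On the second-order side, the theorem of [20] has been extended to parabolically regular convex outer functions under metric subregularity [14, 15]. Calculus rules for lower second derivatives without convexity are in [2]. Definable prox-regular functions are known to be twice epi-differentiable [16, Proposition 3.3]. Other second derivatives of piecewise $C^2$ functions are studied in [7, 9]. The uniform expansion in Theorem 5.2 is a two-sided form of the second-order regularity of Bonnans, Cominetti and Shapiro [4]. It is easy for a piecewise linear function of a $C^2$ mapping. The point here is that it holds when no such representation exists.

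Our first two results follow a pattern known from sums of squares. Fefferman and Phong [10] obtained $C^{1,1}$ summands by localizing with a slowly varying radius, and we borrow that device. Bony, Broglia, Colombini and Pernazza [5] excluded $C^2$ summands by passing to Taylor polynomials, as we do in §4. Theorem 4.1 also contradicts the Pierce-Birkhoff conjecture [3] that every continuous piecewise polynomial function is a max-min of polynomials. We claim no priority for that consequence. As we recall, a piecewise quadratic counterexample was announced in 2026 by Lai, Lim and Ren, in work we have not been able to consult.

The plan is as follows. In §2 we prove a stable form of the max-min theorem for affine pieces, and show that at each point the approximating formula has to be changed at only boundedly many scales. The formulas are assembled in §3. The counterexample occupies §4. Epi-derivatives are treated in §5.

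## 2. Max-min approximation

A *lattice polynomial* in $m$ variables is a function
$$L(z)=\max_{S\in\mathcal S}\ \min_{i\in S}z_i,$$
where $\mathcal S$ is a nonempty collection of nonempty subsets of $\{1,\dots,m\}$. These functions form a finite set $\Lambda$. Each is 1-Lipschitz for the maximum norm. On each cone $z_{\pi(1)}\le\dots\le z_{\pi(m)}$, with $\pi$ a permutation, it coincides with one coordinate. We write $B(p,r)$ for the closed Euclidean ball and $\alpha_+$ for $\max\{\alpha,0\}$.

LEMMA 2.1. *Let $X\subset\mathbb R^n$ be nonempty and convex, let $\ell=(\ell_1,\dots,\ell_m)$ be affine, and let $\delta>0$. If $\varphi$ is continuous on $X$ and $\min_i|\varphi-\ell_i|\le\delta$ on $X$, then there is $L\in\Lambda$ with $|\varphi-L\circ\ell|\le2m\delta$ on $X$.*

PROOF. We first show that for any $p,q\in X$ there is an index $k$ with
$$\ell_k(p)\ge\varphi(p)-2m\delta,\qquad \ell_k(q)\le\varphi(q)+2m\delta. \tag{2.1}$$
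For $s\in[0,1]$ put $x(s)=(1-s)p+sq$ and
$$\lambda(s)=(1-s)\varphi(p)+s\varphi(q)+(2s-1)m\delta .$$
The continuous function $\varphi(x(s))-\lambda(s)$ runs from $m\delta$ to $-m\delta$. It therefore takes the values $y_j=(m-2j)\delta$ at some points $0=s_0<s_1<\dots<s_m=1$.

At two of these $m+1$ points, say $s_i<s_j$, the same $\ell_k$ is within $\delta$ of $\varphi$. The affine function $u(s)=\ell_k(x(s))-\lambda(s)$ then satisfies
$$u(s_i)\ge y_i-\delta\ge y_j+\delta\ge u(s_j).$$
Hence $u$ is nonincreasing, with $u(0)\ge-m\delta$ and $u(1)\le m\delta$. This is (2.1).

Now let $S_p=\{k\mid \ell_k(p)\ge\varphi(p)-2m\delta\}$, and define $L$ by the collection of all the sets $S_p$. At a point $q$, the minimum over $S_q$ is at least $\varphi(q)-2m\delta$. By (2.1), the minimum over every $S_p$ is at most $\varphi(q)+2m\delta$. ∎

For the rest of this section, $f$ is piecewise $C^1$ on $U$ and $X\subset U$ is nonempty, compact and convex. Choose a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and
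$$|\nabla f_i(x)-\nabla f_i(x')|\le\omega(|x-x'|)\quad\text{for all }i\text{ and all }x,x'\in X.$$
For $C^{1,1}$ pieces we take $\omega$ linear. The function $\sigma(r)=\int_0^r\omega$ is convex and strictly increasing, and
$$\tfrac12r\omega(r)\le\sigma(r)\le r\omega(r),\qquad \sigma(\lambda r)\le\lambda^2\sigma(r)\ \text{ for }\lambda\ge1. \tag{2.2}$$

Write $f^L=L(f_1,\dots,f_m)$. For $p\in X$, let $\ell^p$ be the vector of first-order Taylor polynomials of the pieces at $p$. Then
$$|f_i-\ell^p_i|\le\sigma(r),\qquad |f^L-L\circ\ell^p|\le\sigma(r)\quad\text{on }X\cap B(p,r). \tag{2.3}$$
We measure the accuracy of the formula $L$ at radius $r>0$ by
$$e_L(p,r)=\max_{X\cap B(p,r)}|f-f^L|\,/\,\sigma(r).$$
Lemma 2.1 and (2.3) give
$$\min_{L\in\Lambda}e_L(p,r)\le2m+1. \tag{2.4}$$

A formula that is accurate at one radius need not be accurate at smaller ones. The next result limits how often accuracy can be lost. Put
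$$K=16(2m+1),\qquad A=5(K+1)|\Lambda|,\qquad N_0=2m^2\,m!.$$

PROPOSITION 2.2. *For each $p\in X$ there is a set $Z(p)$ of at most $N_0$ numbers with the following property. If $0<s\le r$, $e_L(p,r)\le K$ and $e_L(p,s)\ge A$, then $[s,r]$ meets $Z(p)$.*

PROOF. Write $\ell=\ell^p$. Call $L$ and $L'$ *close at radius $r$* if
$$|L\circ\ell-L'\circ\ell|\le5(K+1)\sigma(r)\quad\text{on }X\cap B(p,r).$$
For a permutation $\pi$ and indices $i,j$, consider the pairs $(x,r)$ satisfying
$$x\in X,\quad|x-p|\le r,\quad \ell_{\pi(1)}(x)\le\dots\le\ell_{\pi(m)}(x),\quad \ell_i(x)-\ell_j(x)>5(K+1)\sigma(r).$$
They form a convex set because $\sigma$ is convex. Its projection on the $r$-axis is an interval, possibly empty. Let $Z(p)$ consist of the finite endpoints of these $m^2m!$ intervals.

The radii at which two given formulas fail to be close form a union of some of these intervals. So if $[s,r]$ misses $Z(p)$, closeness is the same relation at all radii in $[s,r]$.

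Suppose this is so, and that $e_L(p,r)\le K$. Choose $r=r_0\ge r_1\ge\dots\ge r_k=s$ with $r_j\le2r_{j+1}$. Put $L_0=L$, and for $j\ge1$ use (2.4) to choose $L_j$ with $e_{L_j}(p,r_j)\le K$. By (2.3),
$$|f-L_j\circ\ell|\le(K+1)\sigma(r_j)\quad\text{on }X\cap B(p,r_j).$$
Since $\sigma(r_j)\le4\sigma(r_{j+1})$, the formulas $L_j$ and $L_{j+1}$ are close at radius $r_{j+1}$, hence at radius $s$. After loops are deleted, the chain from $L_0$ to $L_k$ has at most $|\Lambda|-1$ links. Therefore
$$e_L(p,s)\le1+5(K+1)(|\Lambda|-1)+(K+1)<A.\qquad∎$$

## 3. The composite representation

Let $C^{1,\omega}$ denote the $C^1$ functions $b$ on $\mathbb R^n$ with $|\nabla b(x)-\nabla b(x')|\le\text{const}\cdot\omega(|x-x'|)$. Fix a $C^\infty$ function $\theta\ge0$ that equals $1$ on $B(0,1)$ and has its support in the interior of $B(0,2)$. We need a standard covering lemma of Whitney type.

LEMMA 3.1. *Let $X$ be any subset of $\mathbb R^n$, and let $\rho:X\to[0,\infty)$ be bounded and 1-Lipschitz. There is an at most countable family of points $p_\nu\in X$, with radii $r_\nu=\rho(p_\nu)/10>0$, such that:*

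(a) *The balls $B(p_\nu,r_\nu)$ cover $\{\rho>0\}$.*

(b) *The family of balls $B(p_\nu,2r_\nu)$ is locally finite at each point of $\{\rho>0\}$, and it splits into at most $45^n$ classes of pairwise disjoint balls.*

(c) *Put $\theta_\nu(x)=\theta((x-p_\nu)/r_\nu)$. For any set $\mathcal N$ of indices, the function $b_{\mathcal N}=\sum_{\nu\in\mathcal N}\sigma(r_\nu)\theta_\nu$ belongs to $C^{1,\omega}$, and $121\,b_{\mathcal N}\ge\sigma\circ\rho$ on $X\cap B(p_\nu,r_\nu)$ for each $\nu\in\mathcal N$.*

PROOF. Take a maximal family in $\{\rho>0\}$ for which the balls $B(p_\nu,\rho(p_\nu)/30)$ are disjoint. If $\rho(x)>0$, then for some $\nu$
$$30|x-p_\nu|\le\rho(x)+\rho(p_\nu)\le2\rho(p_\nu)+|x-p_\nu|.$$
This gives (a).

If $\rho(x)>0$ and $B(p_\nu,2r_\nu)$ meets $B(x,\rho(x)/5)$, then $2/3\le\rho(p_\nu)/\rho(x)\le3/2$. The ball $B(p_\nu,\rho(p_\nu)/30)$ then lies in $B(x,\rho(x))$ and has radius at least $\rho(x)/45$. So there are at most $45^n$ such indices, which proves local finiteness. Applying this bound at each center and assigning classes greedily proves the rest of (b).

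By (2.2) and the concavity of $\omega$, the gradient of $\sigma(r_\nu)\theta_\nu$ changes between $x$ and $x'$ by at most
$$\text{const}\cdot\omega(r_\nu)\min\{1,|x-x'|/r_\nu\}\le\text{const}\cdot\omega(|x-x'|),$$
with a constant independent of $\nu$. At most $2\cdot45^n$ terms have $x$ or $x'$ in their support. The partial sums of $b_{\mathcal N}$ thus have uniformly bounded gradients with a common modulus, and they converge pointwise. Hence $b_{\mathcal N}\in C^{1,\omega}$. The last assertion follows from (2.2), since $\rho\le11r_\nu$ on $X\cap B(p_\nu,r_\nu)$. ∎

Differences of max functions are preserved by sums, negation, maxima and minima, in view of the identity
$$\max\{a-b,\,a'-b'\}=\max\{a+b',\,a'+b\}-(b+b').$$

PROPOSITION 3.2. *With $f$, $X$ and $\omega$ as in §2, one has*
$$f=\max_{j\le N}\varphi_j-\max_{j\le N}\psi_j\quad\text{on }X,$$
*where $\varphi_j$ and $\psi_j$ are linear combinations of the pieces and of functions in $C^{1,\omega}$, and $N$ depends only on $m$ and $n$.*

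PROOF. We construct functions $h_k$ of the asserted form and 1-Lipschitz functions $\rho_k\ge0$ on $X$ such that
$$|f-h_k|\le A\,\sigma\circ\rho_k\quad\text{on }X, \tag{3.1}$$
$$\rho_{k+1}(x)>0\ \Longrightarrow\ \text{some }z\in Z(x)\text{ satisfies }\rho_{k+1}(x)\le z<\rho_k(x). \tag{3.2}$$
Since $Z(x)$ has at most $N_0$ elements, (3.2) forces $\rho_{N_0+1}=0$ everywhere. Then $f=h_{N_0+1}$ by (3.1).

Start with $\rho_0=1+\operatorname{diam}X$ and $h_0=f^L$, where $L$ comes from (2.4) at radius $\rho_0$. Suppose $\rho=\rho_k$ and $h=h_k$ have been found. If $\rho=0$ everywhere, we are done. Otherwise apply Lemma 3.1 to $\rho$. By (2.4) and (2.2) there are $L_\nu\in\Lambda$ with
$$|f-f^{L_\nu}|\le(2m+1)\sigma(4r_\nu)\le K\sigma(r_\nu)\quad\text{on }X\cap B(p_\nu,4r_\nu). \tag{3.3}$$

*The new radius.* For $y\in X\cap B(p_\nu,2r_\nu)$, define $s_\nu(y)\ge0$ by
$$A\,\sigma(s_\nu(y))=|f(y)-f^{L_\nu}(y)|.$$
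By (3.3), $s_\nu(y)\le r_\nu$. Let
$$\rho_{k+1}(x)=\sup_{\nu,y}\,\big(s_\nu(y)-|x-y|\big)_+ ,$$
which is 1-Lipschitz.

Consider any $\nu,y$ for which $s=s_\nu(y)>|x-y|$. Then $|x-p_\nu|\le3r_\nu$. It follows that $\rho(x)\ge7r_\nu$, and by (3.3) that $e_{L_\nu}(x,r_\nu)\le K$. On the other hand $y\in B(x,s)$, so $e_{L_\nu}(x,s)\ge A$. Proposition 2.2 yields an element of $Z(x)$ in $[s,\rho(x)/7]$.

Thus the largest element of $Z(x)$ not exceeding $\rho(x)/7$ bounds every positive term in the supremum. This proves (3.2).

*The new approximation.* Subdivide the classes in Lemma 3.1(b) so that $L_\nu$ is a fixed formula $L_{\mathcal N}$ on each class $\mathcal N$. There are at most $45^n|\Lambda|$ classes. Define $h_{k+1}=h+V-W$, where
$$V=\max_{\mathcal N}\min\big\{(f^{L_{\mathcal N}}-h)_+,\ 121A\,b_{\mathcal N}\big\},\qquad W=\max_{\mathcal N}\min\big\{(h-f^{L_{\mathcal N}})_+,\ 121A\,b_{\mathcal N}\big\}.$$

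Fix $x\in X$, and put $u=f(x)-h(x)$ and $\varepsilon=A\sigma(\rho_{k+1}(x))$. If $b_{\mathcal N}(x)>0$, then $x\in B(p_\nu,2r_\nu)$ for some $\nu\in\mathcal N$. In that case $\rho_{k+1}(x)\ge s_\nu(x)$, so
$$|f(x)-f^{L_{\mathcal N}}(x)|\le\varepsilon .$$
This gives the upper bounds in
$$(u-\varepsilon)_+\le V(x)\le(u+\varepsilon)_+,\qquad(-u-\varepsilon)_+\le W(x)\le(-u+\varepsilon)_+ . \tag{3.4}$$
The lower bounds are trivial if $u=0$. If $u\neq0$, then $\rho(x)>0$ by (3.1). Lemma 3.1(a),(c) and (3.1) then supply a class with $121A\,b_{\mathcal N}(x)\ge|u|$, and that class gives the lower bounds.

From (3.4) we get $u-\varepsilon\le V(x)-W(x)\le u+\varepsilon$, which is (3.1) for $k+1$.

The number of steps and the number of operations in each step are bounded in terms of $m$ and $n$. So is $N$. ∎

THEOREM 3.3. *Let $\mathcal C$ be $C^1$ or $C^{1,1}$. For a function $f:U\to\mathbb R$ the following are equivalent:*

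(a) *$f$ is piecewise $\mathcal C$;*

(b) *$f$ is a difference of two max functions of class $\mathcal C$ on $U$;*

(c) *$f=g\circ F$, with $F:U\to\mathbb R^d$ of class $\mathcal C$ and $g$ finite and piecewise linear;*

(d) *$f=g\circ F$, with $F:U\to\mathbb R^d$ of class $\mathcal C$ and $g$ finite and piecewise linear-quadratic.*

PROOF. The implications (b)⇒(c)⇒(d)⇒(a) are immediate. Assume (a). Apply Lemma 3.1 on $U$ with $\rho=\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus U)\}$. The functions $\chi_\nu=\theta_\nu/\sum_\mu\theta_\mu$ form a locally finite smooth partition of unity on $U$.

Proposition 3.2 gives functions $\varphi_{\nu j},\psi_{\nu j}$ of class $\mathcal C$ representing $f$ on $B(p_\nu,2r_\nu)\subset U$, with the same $N$ for all $\nu$. Within one class $\mathcal N$ the supports of the $\chi_\nu$ are disjoint, so
$$\sum_{\nu\in\mathcal N}\chi_\nu f=\max_{j\le N}\sum_{\nu\in\mathcal N}\chi_\nu\varphi_{\nu j}-\max_{j\le N}\sum_{\nu\in\mathcal N}\chi_\nu\psi_{\nu j}.$$
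Adding over the finitely many classes gives (b). ∎

In particular, a piecewise $C^1$ function is locally Lipschitz and has one-sided directional derivatives $f'_x(\xi)$. A piecewise $C^{1,1}$ function has piecewise linear models $h\mapsto g(F(x)+\nabla F(x)h)$ of the kind used by Griewank [11]. They depend continuously on $x$, and their error is $O(|h|^2)$ locally uniformly in $x$.

We next determine when $g$ can be taken convex. Let $O_i$ be the interior of $\{x\in U\mid f(x)=f_i(x)\}$. These finitely many coincidence sets are closed in $U$ and cover it, so the union of the $O_i$ is dense in $U$.

THEOREM 3.4. *Let $\mathcal C$ be $C^1$ or $C^{1,1}$, and let $f$ be piecewise $\mathcal C$ on $U$ with $m$ pieces. The following are equivalent:*

(a) *$f$ is subdifferentially regular in the sense of Clarke throughout $U$;*

(b) *$f'_x(\xi)+f'_x(-\xi)\ge0$ for all $x\in U$ and all $\xi$;*

(c) *$f$ is the maximum of $m$ functions of class $\mathcal C$;*

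(d) *$f=g\circ F$, with $F$ of class $\mathcal C$ and $g$ finite, convex and piecewise linear-quadratic.*

PROOF. Clearly (c) implies (d). The implications (d)⇒(a)⇒(b) are standard [8, §2.3]. Assume (b), and let $X\subset U$ be a closed ball with $\omega$ and $\sigma$ as in §2. We claim that whenever $O_i$ meets $X$,
$$f(x)\ge f_i(x)-(4m+1)\,\sigma(\operatorname{dist}(x,O_i\cap X))\quad\text{for }x\in X. \tag{3.5}$$

Take $p\in O_i\cap X$ and $x=p+r\xi\in X$ with $|\xi|=1$. Put $\varphi(s)=f(p+s\xi)$. For $0\le s<r$, some piece agrees with $\varphi$ along a sequence decreasing to $s$. Hence $\varphi'_+(s)$ lies within $\omega(r)$ of one of the $m$ numbers $\nabla f_j(p)\cdot\xi$.

Suppose $0<s<r$ and $\varphi'_+(0)>\lambda>\varphi'_+(s)$. For $s'\in(s,r)$ close to $s$, the function $\varphi(t)-\lambda t$ attains its maximum over $[0,s']$ at an interior point. There $\varphi'_-\ge\lambda\ge\varphi'_+$, while (b) says $\varphi'_+\ge\varphi'_-$. So $\lambda$ is a value of $\varphi'_+$.

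The values of $\varphi'_+$ on $[0,r)$ lie in a set of measure at most $2m\omega(r)$. It follows that $\varphi'_+(s)\ge\varphi'_+(0)-2m\omega(r)$. Integration, (2.2) and (2.3) give
$$f(x)\ge\ell_i^p(x)-4m\sigma(r)\ge f_i(x)-(4m+1)\sigma(r).$$
This proves (3.5).

Apply Lemma 3.1 on $X$ with $\rho=\operatorname{dist}(\cdot,O_i\cap X)$, and let $\mathcal N$ be the set of all indices. By (3.5), the function $f_i-121(4m+1)b_{\mathcal N}$ is at most $f$ on $X$. It is of class $\mathcal C$ and equals $f$ on $O_i\cap X$. If $O_i$ misses $X$, a sufficiently low constant has the same properties.

Combining these local functions by the partition of unity in the preceding proof, we obtain $\varphi_i$ of class $\mathcal C$ with $\varphi_i\le f$ on $U$ and $\varphi_i=f$ on $O_i$. By density and continuity, $f=\max_i\varphi_i$. ∎

## 4. Failure of the representation in class $C^2$

Identify $\mathbb R^{15}$ with the pairs $x=(M,R)$ of real $3\times3$ matrices in which $R=(r_{ij})$ is upper triangular. Put
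$$\Gamma=M^TM-R^TR,\qquad w=r_{12}^2+r_{13}^2+r_{23}^2+r_{33}^2,$$
$$\mu(x)=\max\Big\{27\max_{i,j}|\Gamma_{ij}|-r_{33}^2,\ \ w-r_{11}^2,\ \ w-r_{22}^2\Big\}.$$
Thus $\mu$ is a maximum of finitely many quadratic forms. Choose $\kappa\ge0$ so that each of these forms becomes convex when $\kappa|x|^2$ is added. Define
$$\Omega=\{x\mid\mu(x)<0,\ \det M>0\},\qquad f(x)=\kappa|x|^2+\begin{cases}0&\text{if }x\in\Omega,\\ \mu(x)&\text{if }x\notin\Omega.\end{cases} \tag{4.1}$$

THEOREM 4.1. *The function (4.1) is convex and is a continuous selection of finitely many quadratic forms. There are no $C^2$ mapping $F$ near $0$ and piecewise linear-quadratic function $g$, convex or not, finite near $F(0)$, such that*
$$f(x)=g(F(x))+o(|x|^2)\quad\text{as }x\to0. \tag{4.2}$$

The obstruction is that $f$ depends at second order on the sign of the cubic $\det M$, and finitely many linear and quadratic forms cannot detect this sign.

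PROOF. *Continuity and convexity.* Suppose $\mu(x)<0$. Then $0<|r_{33}|<\min\{|r_{11}|,|r_{22}|\}$, and
$$R=\operatorname{diag}(r_{11},r_{22},r_{33})\,T,$$
where $T$ is unit upper triangular with entries of modulus at most $1$. The Frobenius norm of $T^{-1}$ is at most $3$. Hence for every unit vector $v$,
$$|Mv|^2=|Rv|^2+v\cdot\Gamma v\ge r_{33}^2/9-3\max|\Gamma_{ij}|>0 .$$
So $\det M\ne0$ on $\{\mu<0\}$. Consequently $\mu=0$ on the boundary of $\Omega$, and $f$ is continuous.

At each point, $f$ is touched from below locally by a convex function: by $\kappa|x|^2$ on $\Omega$, and by $\mu+\kappa|x|^2$ elsewhere. If $f$ were not convex, then along some segment $f+\varepsilon|x|^2$ minus an affine function would have an interior maximum for some $\varepsilon>0$. A strictly convex function would then have a local maximum there, which is impossible.

*Two families of arcs.* Let $E=\operatorname{diag}(0,0,1)$ and $J=\operatorname{diag}(1,1,-1)$. For $Q\in SO(3)$ and upper triangular $R_0$ with zero last row, put
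$$x^\pm(s)=\big(Q(R_0\pm sE),\ R_0+sE\big).$$
Since $R_0-sE=J(R_0+sE)$, we have $\Gamma=0$ on both arcs. Suppose the entries of $R_0$ satisfy
$$\min\{r_{11},r_{22}\}>(r_{12}^2+r_{13}^2+r_{23}^2)^{1/2}. \tag{4.3}$$
For small $s>0$ we then have $\mu(x^\pm(s))=-s^2$ and $\det M=\pm s\,r_{11}r_{22}$. Thus
$$f-\kappa|\cdot|^2\ \text{ equals }0\text{ at }x^+(s)\text{ and }-s^2\text{ at }x^-(s). \tag{4.4}$$

*Forms vanishing at the starting points.* Let $H$ be the set of all points $(QR_0,R_0)$, without restriction (4.3). Since $JR_0=R_0$, we may equally let $Q$ range over $O(3)$. In particular $H$ is invariant under $M\mapsto-M$. By the QR factorization, the matrices $QR_0$ include every singular matrix whose first two columns are independent. They are therefore dense in the singular matrices. We prove two facts.

(i) *A linear form vanishing on $H$ is a multiple of $r_{33}$.*

By the symmetry $M\mapsto-M$, its parts in $M$ and in $R$ vanish separately on $H$. The first is zero because the singular matrices span all matrices. The second vanishes when $r_{33}=0$.

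(ii) *If a quadratic form $q$ vanishes on $H$, there is a linear form $\ell_q$ such that $q(x^\pm(s))=s\,\ell_q(x^\pm(s))$ for all $Q,R_0,s$ and both signs.*

Write $q=q_2(M)+\operatorname{tr}(M\,Y(R))+q_0(R)$, with $Y$ linear. By the same symmetry, the middle term and $q_2+q_0$ vanish separately on $H$.

Since $O(3)$ spans all matrices, $R_0Y(R_0)=0$. Each column $v$ of $Y(R_0)$ is thus a linear function of $R_0$ satisfying
$$r_{22}v_2+r_{23}v_3=0,\qquad r_{11}v_1+r_{12}v_2+r_{13}v_3=0 .$$
The first identity gives $(v_2,v_3)=\beta(r_{23},-r_{22})$ for a constant $\beta$. Setting $r_{11}=0$ in the second gives $\beta=0$, and then $v_1=0$. So the middle term equals $r_{33}\operatorname{tr}(M\,Y(E))$.

Next, $q_2(QR_0)=-q_0(R_0)$ for all $Q\in O(3)$. For fixed $Q'\in O(3)$, the quadratic form $q_2(Q'M)-q_2(M)$ therefore vanishes on all singular matrices. These include every matrix unit and every sum of two matrix units, so the form is zero. Hence on both arcs $q_2(M)+q_0(R)=q_2(R)+q_0(R)$. The right side is a quadratic form in $R$ that vanishes when $r_{33}=0$, so it is divisible by $r_{33}$. This proves (ii).

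*Conclusion.* Assume (4.2). Since $g$ is Lipschitz near $F(0)$, we may replace $F$ by its Taylor polynomial of degree two. Describe the polyhedra of $g$ by finitely many affine inequalities $\alpha\ge0$. Let $\mathcal Q$ be the finite set consisting of

- the homogeneous parts of degrees one and two of the polynomials $\alpha\circ F$;
- the homogeneous parts of degree two of $\gamma\circ F-\kappa|x|^2$, where $\gamma$ runs over the polynomials defining $g$ on its polyhedra.

Add to $\mathcal Q$ the form $\ell_q$ for each quadratic $q\in\mathcal Q$ vanishing on $H$.

A member of $\mathcal Q$ that does not vanish identically on $H$ gives a nonzero analytic function of $(Q,R_0)$ on the connected manifold $SO(3)\times\mathbb R^5$. We can therefore choose $(Q,R_0)$ satisfying (4.3) at which none of these functions vanishes. By continuity, (i) and (ii), for small $s>0$ every member of $\mathcal Q$ has the same sign (positive, negative or zero) at $x^+=x^+(s)$ as at $x^-=x^-(s)$. Fix such an $s$ for which (4.4) holds.

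For all small $t>0$, the numbers $\alpha(F(tx^+))$ and $\alpha(F(tx^-))$ then have a common sign independent of $t$. So $F(tx^+)$ and $F(tx^-)$ lie in one fixed polyhedron, on which $g=\gamma$, say. Now (4.2) reads
$$t^2f(x^\pm)=\gamma(F(tx^\pm))+o(t^2).$$
Comparing coefficients of $t^2$ and using (4.4), we find a member $q$ of $\mathcal Q$ with $q(x^+)=0$ and $q(x^-)=-s^2$. This contradicts the choice of $x^\pm$. ∎

The function (4.1) is outside the class of [20] even if $g$ may take the value $\infty$. Indeed, suppose $g\circ F$ is finite near $0$ and $y$ is normal to $\operatorname{dom}g$ at $F(0)$. Then $y\cdot F$ has a local maximum at $0$, so $y\nabla F(0)=0$. The constraint qualification of [20] forces $y=0$, so $g$ is finite near $F(0)$.

## 5. Constraint qualification and the second-order formulas

We recall the notions of [20]. Functions $\varphi_t$ *epi-converge* to $\varphi$ as $t\downarrow0$ if for every $\xi$
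$$\liminf_{t\downarrow0,\ \xi'\to\xi}\varphi_t(\xi')\ge\varphi(\xi),\qquad\limsup_{t\downarrow0}\varphi_t(\xi_t)\le\varphi(\xi)\ \text{ for some }\xi_t\to\xi .$$
Let $f$ be extended-real-valued and finite at $x$. The *epi-derivative* $f'_x$ is the epi-limit of $[f(x+t\xi)-f(x)]/t$. A vector $v$ is an *epi-gradient* if $f'_x(\xi)\ge v\cdot\xi$ for all $\xi$. Consider the quotients
$$\Delta_t(\xi)=\frac{f(x+t\xi)-f(x)-t\,v\cdot\xi}{\frac12t^2},\qquad\Psi_t(\eta)=\frac{f(x+t\xi+\frac12t^2\eta)-f(x)-tf'_x(\xi)}{\frac12t^2},$$
the second for a fixed $\xi$ with $f'_x(\xi)$ finite. Their epi-limits are the *second epi-derivative* $f''_{x,v}$ and the *parabolic derivative* $f''_x(\xi,\cdot)$. The function $f$ is *twice epi-differentiable at $x$ relative to $v$* if $f'_x$ and $f''_{x,v}$ exist and are not $-\infty$ at $0$.

Theorem 4.1 prevents a reduction to a composite function with a $C^2$ inner mapping. We return instead to Lemma 2.1, whose constant does not depend on the size of the domain.

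LEMMA 5.1. *For affine $\ell=(\ell_1,\dots,\ell_m)$ there are $a\ge1$ and $\bar\delta>0$ with the following property. For $0<t<\tau$, let $\varphi_t$ be continuous on a ball $B(0,a_t)$ with $a_t\ge a$, and suppose*
$$\min_i|\varphi_t-\ell_i|\le\delta_t\ \text{ on }B(0,a_t),\qquad0<\delta_t\le\bar\delta .$$
*Assume that $\varphi_t(\eta)$ is continuous in $t$ for each $\eta\in B(0,a)$. Then there is a function $P=L\circ\ell$, with $L\in\Lambda$ independent of $t$, such that $|\varphi_t-P|\le2m\delta_t$ on $B(0,a_t)$. For each $t$, it is the only function of this form within $2m\bar\delta$ of $\varphi_t$ on $B(0,a)$.*

PROOF. There are finitely many functions $L\circ\ell$. Choose $a$ and $\bar\delta$ so that any two distinct ones differ by more than $4m\bar\delta$ somewhere on $B(0,a)$. Lemma 2.1 gives a function $P_t$ for each $t$, and it is unique in the stated sense. For each $P$, the set of $t$ with $|\varphi_t-P|\le2m\bar\delta$ on $B(0,a)$ is closed in $(0,\tau)$. These finitely many sets partition the interval, so only one is nonempty. ∎

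THEOREM 5.2. *Let $f$ be piecewise $C^2$ on $U$, and let $x\in U$.*

(a) *The epi-derivative $f'_x$ exists, is finite and piecewise linear, and*
$$f(x+h)=f(x)+f'_x(h)+O(|h|^2).$$

(b) *For every $\xi$, the parabolic derivative $f''_x(\xi,\cdot)$ exists and is a lattice polynomial in the affine functions*
$$\ell_i(\eta)=\nabla f_i(x)\cdot\eta+\xi\cdot\nabla^2f_i(x)\xi. \tag{5.1}$$
*Moreover*
$$f(x+t\xi+\tfrac12t^2\eta)=f(x)+tf'_x(\xi)+\tfrac12t^2f''_x(\xi,\eta)+o(t^2)\quad\text{as }t\downarrow0,\ t\eta\to0. \tag{5.2}$$

It is essential for what follows that $\eta$ may be unbounded in (5.2).

PROOF. By continuity, only pieces with $f_i(x)=f(x)$ can agree with $f$ near $x$. Discard the others.

For (a), apply Lemma 5.1 to the linear functions $\nabla f_i(x)\cdot\zeta$ and to $\varphi_t(\zeta)=[f(x+t\zeta)-f(x)]/t$, with $a_t=a$ and $\delta_t=\text{const}\cdot t$. The resulting $P$ is positively homogeneous, and $f(x+h)=f(x)+P(h)+O(|h|^2)$. Hence $P=f'_x$.

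For (b), let $I=\{i\mid\nabla f_i(x)\cdot\xi=f'_x(\xi)\}$. By (a), when $t>0$ and $|\xi'-\xi|$ are small, only pieces in $I$ can agree with $f$ at $x+t\xi'$. For $i\in I$ and $\xi'=\xi+\frac12t\eta$, Taylor's formula gives
$$\frac{f_i(x+t\xi')-f(x)-tf'_x(\xi)}{\frac12t^2}=\nabla f_i(x)\cdot\eta+\xi'\cdot\nabla^2f_i(x)\xi'+o(1)=\ell_i(\eta)+o(1)$$
as $t\downarrow0$ and $t\eta\to0$.

Take $a,\bar\delta$ from Lemma 5.1 for the functions $\ell_i$, $i\in I$. For each $\delta\in(0,\bar\delta]$ there is $\tau>0$ such that
$$\min_{i\in I}|\Psi_t-\ell_i|\le\delta\quad\text{on }B(0,\tau/t),\ \text{ for }0<t<\tau/a .$$
The lemma gives $P$ with $|\Psi_t-P|\le2m\delta$ on these balls. By its uniqueness assertion, $P$ does not depend on $\delta$. Letting $\delta\downarrow0$ proves (5.2), with $f''_x(\xi,\cdot)=P$. ∎

We now turn to (P). Let $C$ be its feasible set, and let $c(x)$ be the distance from $G(x)$ to $D$ in the maximum norm. The distance to $D$ in that norm is piecewise linear, so $c$ is piecewise $C^2$. Also $c\ge0$ and $C=\{c=0\}$. The *essential objective* $f$ equals $f_0$ on $C$ and $\infty$ elsewhere.

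Our constraint qualification at $x\in C$ is the error bound
$$\operatorname{dist}(x',C)\le\text{const}\cdot c(x')\quad\text{for all }x'\text{ near }x. \tag{5.3}$$
It is trivial without constraints. In the setting of [20] it follows from the qualification used there, by Robinson's theorem [19].

We shall also use the following fact. If $P\ge0$ is finite and piecewise linear on $\mathbb R^n$ and has a zero, then
$$\operatorname{dist}(\eta,\{P=0\})\le\text{const}\cdot P(\eta)\quad\text{whenever }P(\eta)\text{ is sufficiently small.} \tag{5.4}$$
Indeed, $P$ attains its minimum on each of its polyhedra. Those with positive minimum can be ignored, and Hoffman's bound [12] applies to the others.

THEOREM 5.3. *Let $f$ be the essential objective of* (P), *and let (5.3) hold at $x\in C$.*

(a) *The epi-derivative $f'_x(\xi)$ exists. It equals $(f_0)'_x(\xi)$ if $c'_x(\xi)=0$, and $\infty$ otherwise.*

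(b) *If $f'_x(\xi)<\infty$, the parabolic derivative $f''_x(\xi,\eta)$ exists. It equals $(f_0)''_x(\xi,\eta)$ if $c''_x(\xi,\eta)=0$, and $\infty$ otherwise. It is finite for some $\eta$.*

(c) *The function $f$ is twice epi-differentiable at $x$ relative to every epi-gradient $v$, and*
$$f''_{x,v}(\xi)=\begin{cases}\displaystyle\min_\eta\,\{f''_x(\xi,\eta)-v\cdot\eta\}&\text{if }f'_x(\xi)=v\cdot\xi,\\ \infty&\text{otherwise.}\end{cases} \tag{5.5}$$
*The minimum is finite and attained.*

PROOF. We apply Theorem 5.2 to $f_0$ and to $c$.

(a) If $x+t_k\xi_k\in C$ with $t_k\downarrow0$ and $\xi_k\to\xi$, then $c'_x(\xi)=0$ and the first-order quotients of $f$ tend to $(f_0)'_x(\xi)$. Conversely, if $c'_x(\xi)=0$, then $c(x+t\xi)=O(t^2)$. By (5.3) there are bounded vectors $\eta_t$ with
$$x+t\xi+\tfrac12t^2\eta_t\in C\quad\text{for all small }t>0. \tag{5.6}$$
This proves (a).

(b) If (5.6) holds along a sequence on which $\eta_t\to\eta$, then $c''_x(\xi,\eta)=0$ and $\Psi_t(\eta_t)\to(f_0)''_x(\xi,\eta)$. In particular, a cluster point of the vectors just found is a zero of $c''_x(\xi,\cdot)$. Conversely, if $c''_x(\xi,\eta)=0$, then $c(x+t\xi+\frac12t^2\eta)=o(t^2)$, and (5.3) gives (5.6) with $\eta_t\to\eta$. This proves (b).

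(c) We first bound $\Delta_t$ from below. For $x+h\in C$ we have $c'_x(h)=O(|h|^2)$. By (5.4) there is $h'$ with $c'_x(h')=0$ and $|h-h'|=O(|h|^2)$. Finite piecewise linear functions are globally Lipschitz, so
$$f(x+h)-f(x)-v\cdot h\ge f'_x(h')-v\cdot h'-O(|h|^2)\ge-O(|h|^2). \tag{5.7}$$

If $f'_x(\xi)>v\cdot\xi$, then (a) gives $\Delta_t(\xi')\to\infty$ as $t\downarrow0$ and $\xi'\to\xi$. Suppose then that $f'_x(\xi)=v\cdot\xi$, so that
$$\Delta_t(\xi+\tfrac12t\eta)=\Psi_t(\eta)-v\cdot\eta. \tag{5.8}$$

For any $\eta$ with $f''_x(\xi,\eta)$ finite, take $\eta_t\to\eta$ as in (b) and put $\xi_t=\xi+\frac12t\eta_t$. Then
$$\Delta_t(\xi_t)\to f''_x(\xi,\eta)-v\cdot\eta .$$
By (5.7), these limits are bounded below independently of $\eta$. Minimizing them amounts to solving finitely many linear programs, so the minimum is finite and attained. A minimizing $\eta$ gives the upper inequality required for epi-convergence.

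For the lower inequality, take $t_k\downarrow0$ and $\xi_k\to\xi$ with $x+t_k\xi_k\in C$. Put $\eta_k=2(\xi_k-\xi)/t_k$. Since $t_k\eta_k\to0$, formulas (5.2) and (5.8) give
$$c''_x(\xi,\eta_k)\to0,\qquad\Delta_{t_k}(\xi_k)=(f_0)''_x(\xi,\eta_k)-v\cdot\eta_k+o(1).$$
The function $c''_x(\xi,\cdot)$ is nonnegative, because $c\ge0$ and $c(x)=c'_x(\xi)=0$. By (5.4) it has zeros $\eta'_k$ with $|\eta'_k-\eta_k|\to0$. The global Lipschitz property of $(f_0)''_x(\xi,\cdot)$ now yields
$$\Delta_{t_k}(\xi_k)=f''_x(\xi,\eta'_k)-v\cdot\eta'_k+o(1).$$
The lower limit is therefore at least the minimum in (5.5). ∎

Tests along parabolas are not sufficient for optimality in general. For (P) they are.

COROLLARY 5.4. *Let (5.3) hold at $x\in C$. If $x$ is a local solution of* (P), *then $f'_x\ge0$, and $f''_x(\xi,\eta)\ge0$ for all $\eta$ whenever $f'_x(\xi)=0$. The quadratic growth condition*
$$f(x')\ge f(x)+\alpha|x'-x|^2\quad\text{near }x,\ \text{for some }\alpha>0,$$
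*holds if and only if $f'_x\ge0$ and $f''_x(\xi,\eta)>0$ for all $\eta$ whenever $f'_x(\xi)=0$ and $\xi\ne0$.*

PROOF. Both necessity statements follow from the definitions. Assume the strict condition. Then $0$ is an epi-gradient, and attainment in (5.5) gives $f''_{x,0}(\xi)>0$ for $\xi\ne0$. If growth failed, there would be $t_k\downarrow0$ and unit vectors $\xi_k\to\xi$ with $\limsup\Delta_{t_k}(\xi_k)\le0$ for $v=0$. This would give $f''_{x,0}(\xi)\le0$. ∎

In the regular case, (5.5) becomes a multiplier formula like that of [20, Theorem 4.5], with an index set that depends on the direction. For a finite piecewise $C^2$ function put
$$I(x,\xi)=\{i\mid x+t_k\xi_k\in\operatorname{cl}O_i\ \text{ for some }t_k\downarrow0,\ \xi_k\to\xi\}.$$
For $i\in I(x,\xi)$ one has $f_i(x)=f(x)$ and $\nabla f_i(x)\cdot\xi=f'_x(\xi)$. We use the known formula [21, Proposition 4.3.1] for Clarke's subdifferential:
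$$\partial f(x)=\operatorname{conv}\{\nabla f_i(x)\mid x\in\operatorname{cl}O_i\}. \tag{5.9}$$

THEOREM 5.5. *Let $f$ be finite, piecewise $C^2$ and subdifferentially regular throughout $U$, and let $x\in U$. With $\ell_i$ as in (5.1),*
$$f''_x(\xi,\eta)=\max_{i\in I(x,\xi)}\ell_i(\eta). \tag{5.10}$$
*If $v\in\partial f(x)$ and $v\cdot\xi=f'_x(\xi)$, then, with sums over $I(x,\xi)$,*
$$f''_{x,v}(\xi)=\max\Big\{\sum y_i\,\xi\cdot\nabla^2f_i(x)\xi\ \Big|\ y_i\ge0,\ \sum y_i=1,\ \sum y_i\nabla f_i(x)=v\Big\}. \tag{5.11}$$
*Furthermore,*
$$\Delta_{t_k}(\xi_k)\to f''_{x,v}(\xi)\quad\text{whenever }t_k\downarrow0,\ \xi_k\to\xi,\ v_k\in\partial f(x+t_k\xi_k),\ v_k\to v. \tag{5.12}$$

PROOF. Fix $\eta$. Some set $\operatorname{cl}O_i$ contains $x+t\xi+\frac12t^2\eta$ for a sequence $t\downarrow0$. Then $i\in I(x,\xi)$ and $f''_x(\xi,\eta)=\ell_i(\eta)$.

Conversely, let $i\in I(x,\xi)$, with associated sequence $t_k$. The distance from $x+t_k\xi+\frac12t_k^2\eta$ to $O_i$ is $o(t_k)$. By (3.5) with $\omega$ linear, $f\ge f_i-o(t_k^2)$ at these points. Hence $f''_x(\xi,\eta)\ge\ell_i(\eta)$, and (5.10) follows.

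By regularity, the epi-gradients are exactly the elements of $\partial f(x)$. Formula (5.11) then follows from (5.5) and (5.10) by linear programming duality.

For (5.12), it suffices to find within every subsequence a further one with the stated limit. By (5.9) we may arrange that $x+t_k\xi_k\in\operatorname{cl}O_i$ for all $i$ in a fixed set $I'\subset I(x,\xi)$, and that $v=\sum_{i\in I'}y_i\nabla f_i(x)$ is a convex combination. Then $v\in\partial f(x)$ and $v\cdot\xi=f'_x(\xi)$. Since $f=\sum y_if_i$ both at $x$ and at $x+t_k\xi_k$, Taylor's formula gives
$$\Delta_{t_k}(\xi_k)\to\sum_{i\in I'}y_i\,\xi\cdot\nabla^2f_i(x)\xi .$$
This limit is at most $f''_{x,v}(\xi)$ by (5.11), and at least $f''_{x,v}(\xi)$ by the definition of an epi-limit. ∎

Chaney's derivative [6] is the common limiting value of $\frac12\Delta_{t_k}(\xi_k)$ over the sequences in (5.12), when there is one. Theorem 5.5 shows that for regular piecewise $C^2$ functions it exists whenever such sequences do, and equals $\frac12f''_{x,v}(\xi)$. By Theorem 4.1, this class is strictly larger than the finite functions treated in [20].

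Regularity cannot be omitted from this last conclusion. Take $f(x_1,x_2)=\big||x_2|-x_1^2\big|$, with $x=0$, $v=0$ and $\xi=(1,0)$. The points $(t,t^2)$ and $(t,0)$ both give sequences of the kind in (5.12), with limits $0$ and $2$. Chaney's derivative does not exist there, while the second epi-derivative exists by Theorem 5.3.

## References

1. S. G. Bartels, L. Kuntz and S. Scholtes, *Continuous selections of linear functions and nonsmooth critical point theory*, Nonlinear Anal. 24 (1995), 385–407.
2. M. Benko and P. Mehlitz, *Why second-order sufficient conditions are, in a way, easy – or – revisiting calculus for second subderivatives*, J. Convex Anal. 30 (2023), 541–589.
3. G. Birkhoff and R. S. Pierce, *Lattice-ordered rings*, An. Acad. Brasil. Ci. 28 (1956), 41–69.
4. J. F. Bonnans, R. Cominetti and A. Shapiro, *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optim. 9 (1999), 466–492.
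5. J.-M. Bony, F. Broglia, F. Colombini and L. Pernazza, *Nonnegative functions as squares or sums of squares*, J. Funct. Anal. 232 (2006), 137–147.
6. R. W. Chaney, *Second-order directional derivatives for nonsmooth functions*, J. Math. Anal. Appl. 128 (1987), 495–511.
7. R. W. Chaney, *Piecewise $C^k$ functions in nonsmooth analysis*, Nonlinear Anal. 15 (1990), 649–660.
8. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, 1983.
9. Y. Cui, T.-H. Chang, M. Hong and J.-S. Pang, *A study of piecewise linear-quadratic programs*, arXiv:1709.05758.
10. C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Nat. Acad. Sci. U.S.A. 75 (1978), 4673–4674.
11. A. Griewank, *On stable piecewise linearization and generalized algorithmic differentiation*, Optim. Methods Softw. 28 (2013), 1139–1178.
12. A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), 263–265.
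13. A. S. Lewis and F. M. Pirani, *Strong growth and Goldstein subgradients in piecewise smooth optimization*, arXiv:2608.20642.
14. A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc. 374 (2021), 1711–1763.
15. A. Mohammadi and M. E. Sarabi, *Twice epi-differentiability of extended-real-valued functions with applications in composite optimization*, SIAM J. Optim. 30 (2020), 2379–2409.
16. W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164.
17. S. Ovchinnikov, *Max-min representation of piecewise linear functions*, Beiträge Algebra Geom. 43 (2002), 297–302.
18. D. Ralph and S. Dempe, *Directional derivatives of the solution of a parametric nonlinear program*, Math. Programming 70 (1995), 159–172.
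19. S. M. Robinson, *Stability theory for systems of inequalities. II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. 13 (1976), 497–513.
20. R. T. Rockafellar, *First- and second-order epi-differentiability in nonlinear programming*, Trans. Amer. Math. Soc. 307 (1988), 75–108.
21. S. Scholtes, *Introduction to piecewise differentiable equations*, Springer, 2012.
22. L. Veselý and L. Zajíček, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math. 289 (1989).
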